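# Honest Prediction Intervals for Small Area Means under a Nonparametric Linking Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval estimation of one small area mean is considered in the normal area level model with known sampling variances. The mean function and the between area variance function lie in given convex symmetric classes, and the variances have a known upper bound. An interval is built around an arbitrary composite estimator fitted on part of the areas. It covers the given area with at least the nominal probability throughout the classes, in finite samples.

For balanced designs and interior parameters, its expected length exceeds the oracle length by at most a constant times the sum of three terms: the excess mean squared error of its centre, the leverage of the area in the variance class, and the *square* of its leverage in the mean class. Every valid set pays all three, with the squared error truncated at one. For Hölder classes of orders $\alpha$ (mean) and $\beta$ (variance) on a quasi-uniform design in $d$ dimensions, the leverage terms are $n^{-\beta/(\beta+d)}$ and $n^{-2\alpha/(\alpha+d)}$.

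Valid intervals can therefore adapt to the smoothness of the mean. In the homoscedastic model, protection against $\alpha$-smooth means is compatible with the parametric excess length $1/n$ at linear means exactly when $\alpha\ge d$. Protection against a smooth variance function never is. Its exact asymptotic cost at homoscedastic models is found for $\beta\le1$, $\alpha>\beta/2$, equal sampling variances, a lattice design and variances bounded away from zero.

**Keywords:** Adaptation, Fay–Herriot model, Leverage, Local polynomial regression.

## 1 Introduction

A small area is a domain whose own sample cannot support a precise direct estimate. The usual remedy is a composite estimator, which shrinks the direct estimate toward a synthetic estimate from a linking model (Fay and Herriot, 1979). Mukhopadhyay and Maiti (2006) replaced the linear mean and constant between area variance of the standard model by two smooth functions of the covariates. They estimated both by local polynomial regression, approximated the mean squared error (MSE) of the predictor, and discussed bandwidths. An area-specific MSE serves to put an error margin on the figure published for that area. We ask how short this margin can be if it must be valid for that area under the whole nonparametric model.

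Existing intervals do not answer the question. Bootstrap and adjusted likelihood intervals have asymptotically the oracle length and very accurate coverage, but their guarantees assume a parametric linking model (Hall and Maiti, 2006; Chatterjee et al., 2008; Yoshimori and Lahiri, 2014). The intervals of Burris and Hoff (2020) need no linking model for coverage, but do not attain the oracle length. Armstrong et al. (2022), Kim and Sen (2026) and Xie (2026) relax the law of the random effects, and obtain coverage on average over areas or for a draw from a common prior. With nonparametric covariate effects, minimax rates are known for point prediction (Ignatiadis and Wager, 2019; Chen, 2024). Ohn (2026) studies conditional coverage errors of conformal sets for an observable response.

The theory of inference on a function at a point suggests a negative answer. A confidence interval that is valid over a smoothness class has the worst-case order of length at every interior function, however smooth (Low, 1997; Armstrong and Kolesár, 2018). We show that prediction intervals behave differently. Their width needs to be correct only on average, so noise in an estimated MSE costs its variance and not its standard deviation. A very noisy but nearly unbiased estimate of the squared error of the synthetic estimator is therefore enough. As a result, protection against a nonlinear mean is cheap, while protection against heteroscedasticity is expensive.

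Section 2 describes the model and the interval. Section 3 proves finite-sample coverage, gives matching upper and lower bounds on length, and evaluates them for Hölder classes. Section 4 gives an exact constant, with the kernel and bandwidth that attain it. Section 5 is a summary, and the proofs are in the Appendix.

Several tools are borrowed. The lower bounds use the Neyman–Pearson argument of Pratt (1961), as applied to prediction sets by Müller and Watson (2016). They are related to the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). The duality behind our leverage is that of Donoho (1994). Loss estimation underlies the adaptive confidence balls of Cai and Low (2006) and Robins and van der Vaart (2006). Multiplying residuals from two independent fits is the device of Newey and Robins (2018).

## 2 Framework for Honest Prediction

There are $n+1$ areas with fixed covariates $x_i$, and area $0$ is the one of interest. The direct estimates satisfy
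$$y_i=\theta_i+e_i,\qquad \theta_i=m_i+u_i,\qquad i=0,\dots,n, \tag{1}$$
where $m_i=m(x_i)$. We write $v_i=v(x_i)$ and identify a function with its vector of values. Let $K\ge2$ be a known constant.

**(A1)** The variables $u_i\sim N(0,v_i)$ and $e_i\sim N(0,D_i)$ are all independent. The $D_i$ are known, $D_i\le K$ and $D_0\ge1/K$.

**(A2)** The pair $(m,v)$ lies in $\Omega=\{m\in\mathcal M,\ v\in\mathcal V,\ 0\le v_i\le K\text{ for all }i\}$. The classes $\mathcal M$ and $\mathcal V$ are known, convex and symmetric about zero.

We call $(m,v)$ *interior* if $2m\in\mathcal M$, $2v\in\mathcal V$ and $1/K\le v_i\le K/2$ for all $i$. Put
$$V_i=v_i+D_i,\qquad \gamma=v_0/V_0,\qquad \theta^*=\gamma y_0+(1-\gamma)m_0,\qquad \sigma^2=\gamma D_0 .$$
Given the data, $\theta_0\sim N(\theta^*,\sigma^2)$. Fix a level $1-a$ with $z=\Phi^{-1}(1-a/2)>1$. An oracle who knows $(m,v)$ reports $\theta^*\pm z\sigma$.

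A measurable data-dependent set $\mathcal C$ is *honest* if
$$P_{m,v}(\theta_0\in\mathcal C)\ge1-a\qquad\text{for all }(m,v)\in\Omega. \tag{2}$$
The probability is over all the $u_i$ and $e_i$. There is no averaging over areas. The *excess length* of $\mathcal C$ is
$$\mathcal E(\mathcal C)=E_{m,v}|\mathcal C|-2z\sigma,$$
where $|\cdot|$ is Lebesgue measure.

For a class $\mathcal F$ and a set $J$ of areas not containing $i$, define the *leverage*
$$\kappa_i(\mathcal F,J)=\inf_{w\in\mathbb R^J}\Big\{\|w\|^2+\sup_{f\in\mathcal F}\Big|f_i-\sum_{j\in J}w_jf_j\Big|\Big\}. \tag{3}$$
The bias in (3) is not squared. For a linear model $\{Xb\}$ of full rank, (3) is the familiar $x_i^T(X_J^TX_J)^{-1}x_i$. We write $\kappa(\mathcal F)=\kappa_0(\mathcal F,\{1,\dots,n\})$.

To construct the interval, divide the areas $1,\dots,n$ into groups $J_0,J_1,J_2,J_3$ without looking at the $y_i$. From $J_0$ compute *any* synthetic estimate $\hat m$ of $m_0$ and *any* weight $\hat\gamma\in[0,1]$. The centre of the interval is
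$$\hat\theta=\hat\gamma y_0+(1-\hat\gamma)\hat m. \tag{4}$$

Choose weights $w$ on $J_3$, and let $\kappa_v$ be the value of the criterion in (3) for these weights, with $\mathcal F=\mathcal V$ and $i=0$. For $k=1,2$, and for $i=0$ and each $i$ with $w_i\ne0$, let $\tilde m_{ik}$ be a linear estimator of $m_i$ from $J_k$. Let $\kappa_m$ bound the criterion in (3), with $\mathcal F=\mathcal M$, for all these estimators. We assume $\kappa_v<\infty$ and $\kappa_m\le1$. Define
$$\tilde v=\sum_{i\in J_3}w_i\{(y_i-\tilde m_{i1})(y_i-\tilde m_{i2})-D_i\},\qquad \tilde q=(\hat m-\tilde m_{01})(\hat m-\tilde m_{02}). \tag{5}$$
These estimate $v_0$ and $(\hat m-m_0)^2$. With $\omega=\|w\|_1+4$ and $c_0=8/\{a(1-z^{-2})^2\}$, put
$$B=\kappa_v+(\omega+16)\kappa_m^2,\qquad A=K\sqrt{2c_0}\,\big\{8\sqrt{\kappa_v}+(3\omega+16\sqrt{2c_0})\kappa_m\big\},$$
$$T=\hat\gamma^2D_0+(1-\hat\gamma)^2(\tilde v+4\tilde q+B),\qquad S=\tfrac12\big(T+\sqrt{T^2+4A^2}\big).$$
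The proposed interval is
$$\hat{\mathcal C}=\big[\hat\theta-z\sqrt S,\ \hat\theta+z\sqrt S\,\big]. \tag{6}$$

*Remark 1.* The estimator $\tilde v$ corresponds to the smoothed adjusted residuals of Mukhopadhyay and Maiti (2006). The two independent mean fits replace their correction terms. The map from $T$ to $S$ keeps the width positive when the variance estimate is negative.

*Remark 2.* The numerical constants are conservative. Section 4 gives asymptotically exact ones in a special case.

*Remark 3.* If area $0$ is not sampled, put $\gamma=\hat\gamma=0$ and $\sigma^2=v_0$. The results of Section 3 hold with the same proofs. Since $D_i=0$ is allowed for $i\ge1$, they include prediction of a new response at a given covariate value in ordinary heteroscedastic normal regression.

## 3 Theory for Honest Prediction

In Sections 3.1 and 3.2, $c$ and $C$ are positive constants depending only on $K$ and $a$.

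### 3.1 Exact Coverage and Length

**Theorem 3.1** *Under (A1) and (A2), the interval (6) is honest, for every $n$ and every choice of $\hat m$ and $\hat\gamma$.*

**Theorem 3.2** *Under (A1) and (A2), let $R=E(\hat\theta-\theta_0)^2-\sigma^2$ be the excess MSE of (4). Then*
$$E|\hat{\mathcal C}|\le2z\big\{\sigma^2+6R+2B+2\min(A,A^2/\sigma^2)\big\}^{1/2}. \tag{7}$$
*In particular, if $v_0\ge1/K$, then*
$$\mathcal E(\hat{\mathcal C})\le C\,(R+\kappa_v+\omega^2\kappa_m^2). \tag{8}$$

*Remark 4.* The synthetic estimator may come from a wrong linear model, a selected model, or a smoother with a data-driven bandwidth. This affects the length only through its actual MSE, and the coverage guarantee holds regardless.

### 3.2 Lower Bounds

The *centre* of a set $\mathcal C$ is the smallest median of Lebesgue measure on $\mathcal C$, or zero if $|\mathcal C|$ is $0$ or $\infty$. For an interval it is the midpoint.

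**Theorem 3.3** *Under (A1) and (A2), let $\mathcal C$ be any honest set, with centre $\check\theta$. At every interior $(m,v)$,*
$$\mathcal E(\mathcal C)\ge c\Big[E\min\{1,(\check\theta-\theta^*)^2\}+\min\{1,\kappa(\mathcal V)\}+\min\{1,\kappa(\mathcal M)^2\}\Big]. \tag{9}$$

Without truncation, the first term would be the excess MSE of $\check\theta$. Thus (8) and (9) contain the same three terms.

Call the design *balanced*, with constant $K'$, if $\kappa(\mathcal M),\kappa(\mathcal V)\le1$ and the groups and weights can be chosen so that
$$\kappa_m\le\min\{1,K'\kappa(\mathcal M)\},\qquad \kappa_v\le K'\kappa(\mathcal V),\qquad \|w\|_1\le K'.$$

**Corollary 3.4** *Under (A1) and (A2), for a balanced design and at every interior $(m,v)$,*
$$\inf_{\mathcal C\ \mathrm{honest}}\mathcal E(\mathcal C)\asymp\kappa(\mathcal V)+\kappa(\mathcal M)^2,$$
*with constants depending only on $K$, $K'$ and $a$.*

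The upper bound follows from (8) with $\hat m$ and $\hat\gamma$ set to the values at the given point. So the leverage terms are the cost of honesty itself. They remain even when the linking model has been guessed correctly.

*Remark 5.* Let $\mathcal V$ be the constants and $\mathcal M$ a linear model with $p$ regressors. Suppose $|J_3|\asymp n$ and the leverages relative to $J_1$ and $J_2$ are $O(p/n)$. Then (8) is $O(R+1/n+p^2/n^2)$. An interval centred on a small submodel can thus be protected against $\sqrt n$ omitted regressors, with no change in the order of its excess length when the submodel is true.

### 3.3 Asymptotics for Local Polynomial Estimators

Let $\mathcal H(s,L)$ be the class of functions on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. We divide $J_0$ into three parts, so that there are six groups in all.

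**(A3)** All $x_i$ lie in $[0,1]^d$. Every cube in $[0,1]^d$ of side $r$, with $nr^d\ge(\log n)^2$, contains between $nr^d/K$ and $Knr^d$ areas of each group.

**(A4)** $\mathcal M=\mathcal H(\alpha,L_1)$ and $\mathcal V=\mathcal H(\beta,L_2)$, with fixed $L_1,L_2>0$. We also allow $\beta=\infty$, meaning that $\mathcal V$ is the class of constants and $\beta/(\beta+d)=1$.

For large $K$, (A3) holds on a lattice. It also holds with probability tending to one for a random split of independent covariates whose density is bounded above and below. Constants may now depend on $d$ and on the smoothness classes. Put
$$\rho_n=n^{-2\alpha/(\alpha+d)}+n^{-\beta/(\beta+d)}. \tag{10}$$

**Theorem 3.5** *Assume (A1)–(A4), and let $n$ be large. Infima are over honest sets.*

*(a) At every interior point, $\inf\mathcal E(\mathcal C)\asymp\rho_n$.*

*(b) For any $\hat m$ computed from $J_0$, there are local polynomial choices of $\hat\gamma$, $w$ and $\tilde m_{ik}$ such that, whenever $v_0\ge1/K$,*
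$$\mathcal E(\hat{\mathcal C})\le C\{E(\hat m-m_0)^2+\rho_n\}.$$

*(c) Let $\alpha'\ge\alpha$ and $L'>0$, and let $\Omega'$ be the set of interior points with $m\in\mathcal H(\alpha',L')$. Then*
$$\inf_{\mathcal C}\sup_{\Omega'}\mathcal E(\mathcal C)\asymp n^{-2\alpha'/(2\alpha'+d)}+\rho_n. \tag{11}$$
*If $\Omega'$ is instead the set of interior points with linear $m$, the order is $\rho_n$.*

*Remark 6.* With $\alpha'=\alpha$, the minimax excess length over the interior is of order $n^{-2\alpha/(2\alpha+d)}+n^{-\beta/(\beta+d)}$. The mean function enters at its usual squared error rate. The variance function enters as though it had half its smoothness.

*Remark 7.* Let $\beta=\infty$. By (11), an interval that is honest for smoothness $\alpha$ can attain the optimal rate for smoothness $\alpha'$ if and only if
$$\frac1\alpha-\frac1{\alpha'}\le\frac1d .$$
It can attain the parametric order $1/n$ at linear means if and only if $\alpha\ge d$. For finite $\beta$, the order $1/n$ is unattainable even when the linear homoscedastic model is true.

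*Remark 8.* The radius $L_1$ must be specified, but a crude bound suffices. The proof gives $\kappa_m=O(L_1^{d/(\alpha+d)}n^{-\alpha/(\alpha+d)})$. With $d=1$ and $\alpha=2$, the bound on $|m''|$ may grow like $\sqrt n$ while $\kappa_m^2=O(1/n)$.

## 4 Approximation of the Excess Length

When the variance term dominates, the leading constant can be found.

**(A5)** $\beta\le1$, $\alpha>\beta/2$ and $D_i=D$ for all $i$. The covariates form a regular lattice in $[0,1]^d$, and $x_0$ stays away from the boundary. The set $\Omega$ is further restricted by $v_i\ge1/K$ for all $i$.

Let $c_d$ be the volume of the Euclidean unit ball, and define
$$h(\gamma)=\Big\{\frac{(\beta+d)z^2D}{\beta c_d\,\gamma L_2\,n}\Big\}^{1/(\beta+d)},\qquad \mathcal E^*=\frac{\beta+d}{2\beta+d}\cdot\frac{z(1-\gamma)^2}{\sigma}\,L_2\,h(\gamma)^\beta. \tag{12}$$

**Theorem 4.1** *Assume (A1), (A2), (A4) and (A5). At every point of $\Omega$ with constant variance function $v\equiv v_0<K$, every sequence of honest sets satisfies $\mathcal E(\mathcal C)\ge\{1+o(1)\}\mathcal E^*$. The interval of Section 4.1 is honest for all large $n$, and has excess length $\{1+o(1)\}\mathcal E^*$ at all these points.*

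### 4.1 Bandwidth Selection for Honest Intervals

The optimal interval uses different bandwidths for its centre and its width.

1. Take five disjoint translates of the sublattice whose spacing is $\lceil\log n\rceil$ times the original. Use them as $J_1$, $J_2$ and the three parts of $J_0$. The other areas form $J_3$. Area $0$ is excluded from every group.

2. From $J_0$, compute a local polynomial estimate $\hat m$ with bandwidth $n^{-1/(2\alpha+d)}$. From the three parts of $J_0$, compute the variance estimator in (5), with equal weights over a window of side $n^{-1/(2\beta+d)}$. Truncate it to $[1/K,K]$, call it $\hat v$, and put $\hat\gamma=\hat v/(\hat v+D)$.

3. Compute $\tilde v$ in (5) with weights $w_i\propto\{h(\hat\gamma)^\beta-|x_i-x_0|^\beta\}_+$ that sum to one. All the residual fits $\tilde m_{ik}$, here and in Step 2, use bandwidth $n^{-1/(\alpha+d)}$.

4. With $B_w=L_2\sum_iw_i|x_i-x_0|^\beta$, report $\hat\theta\pm z\sqrt{S_+}$, where
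$$S=\hat\gamma^2D+(1-\hat\gamma)^2\Big\{\tilde v+B_w+\frac{z^2+1}{2\hat\gamma}D\|w\|^2\Big\}+\frac{\rho_n}{\log n}. \tag{13}$$

*Remark 9.* Step 2 uses the MSE-optimal bandwidth orders that Mukhopadhyay and Maiti (2006) recommend. Using that variance bandwidth in Step 3 would make $B_w$, and hence the excess length, of the larger order $n^{-\beta/(2\beta+d)}$. The kernel is that of Sacks and Ylvisaker (1978). The factor $z^2+1$ also appears in the parametric adjustment of Yoshimori and Lahiri (2014).

## 5 Summary

An interval with finite-sample, area-specific coverage is given for the normal area level model with nonparametric mean and variance functions. For balanced designs and interior parameters, the cost of honesty is the leverage in the variance class plus the squared leverage in the mean class. To this is added the excess MSE of the chosen centre. For Hölder classes, this determines the minimax excess length and the range over which intervals can adapt to the mean.

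Coverage holds when the between area variance vanishes, but optimality of length is proved only away from that boundary. The exact constant is proved only under (A5). Non-normal errors and estimated sampling variances are not treated.

## Appendix: Proofs

Write $\varphi$ for the standard normal density and $\Psi(r)=P(\chi_1^2>r)$. Let $\bar\Psi(r)=\Psi(r)$ for $r\ge1$, and $\bar\Psi(r)=1$ for $r<1$.

### A.1 Four Lemmas

**Lemma A.1** *For convex symmetric $\mathcal F$, $\ \kappa_i(\mathcal F,J)=\sup_{f\in\mathcal F}\{f_i-\|f_J\|^2/4\}$.*

*Proof.* Call the supremum $\kappa^*$. Since $w^Tf_J\le\|w\|^2+\|f_J\|^2/4$, we have $\kappa^*\le\kappa_i$.

If $\kappa^*<\infty$, the convex set $\{(f_J,f_i):f\in\mathcal F\}$ is disjoint from the open convex set $\{(u,t):t>\kappa^*+\|u\|^2/4\}$. A separating hyperplane cannot be vertical. So there are $w$ and $t_0$ with $f_i\le w^Tf_J+t_0$ on $\mathcal F$, and $w^Tu+t_0\le\kappa^*+\|u\|^2/4$ for all $u$. Taking $u=2w$ gives $\|w\|^2+t_0\le\kappa^*$. By symmetry, $|f_i-w^Tf_J|\le t_0$ on $\mathcal F$. ∎

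**Lemma A.2** *If $W\sim N(\mu,s^2)$, then $P\{W^2>r(s^2+2\mu^2)\}\le\bar\Psi(r)$ for all $r$.*

*Proof.* The cases $r<1$ and $s=0$ are trivial. Take $s=1$, $\mu\ge0$ and $p(\mu)=\{r(1+2\mu^2)\}^{1/2}$. The derivative of $P(|W|>p)$ in $\mu$ is
$$\{\varphi(p-\mu)+\varphi(p+\mu)\}\{\tanh(p\mu)-p'\}.$$
If $2\mu^2\le1$, then $p'=2p\mu/(1+2\mu^2)\ge p\mu$. If $2\mu^2\ge1$, then $p'\ge\sqrt r\ge1$. In both cases the derivative is nonpositive, so the probability is largest at $\mu=0$. ∎

The next lemma turns a noisy, conservative MSE estimate into exact coverage.

**Lemma A.3** *Suppose $\tau>0$, $\Delta=ET-\tau^2\ge0$ and $c_0\operatorname{Var}T\le A^2+\Delta^2$. Then $S=\frac12(T+\sqrt{T^2+4A^2})$ satisfies $E\bar\Psi(z^2S/\tau^2)\le a$.*

*Proof.* By scaling take $\tau=1$. Write $S=\Gamma(T)$, where $\Gamma$ is convex with slope in $[0,1]$. Define $\eta$ by $\Gamma(1+\Delta)=1+\eta$. Then $\eta\ge\Delta$ and $(1+\eta)(\eta-\Delta)=A^2$, so $A^2+\Delta^2\le\eta(1+\eta)$. The tangent to $\Gamma$ at $1+\Delta$ gives
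$$S\ge(1+\eta)(1+X),\qquad EX=0,\qquad EX^2\le\frac{\eta}{c_0(1+\eta)}.$$

Put $\epsilon_0=(1-z^{-2})/2$. For $r_0\ge z^2$ and all real $x$,
$$\bar\Psi\{r_0(1+x)\}\le\Psi(r_0)+r_0\Psi'(r_0)x+x^2/\epsilon_0^2. \tag{14}$$
For $x<-\epsilon_0$, the right side is at least one. For $x\ge-\epsilon_0$, all intermediate arguments $r$ satisfy $r\ge\max(1,r_0/2)$. Then (14) follows from Taylor's theorem and
$$r^2\Psi''(r)=\tfrac12\sqrt r\,(1+r)\,\varphi(\sqrt r)\le\tfrac12.$$

Since $t\{1-\Phi(t)\}$ decreases for $t\ge1$,
$$\Psi\{z^2(1+\eta)\}\le a(1+\eta)^{-1/2}\le a-\frac{a\eta}{2(1+\eta)}.$$
Apply (14) with $r_0=z^2(1+\eta)$ and $x=X$, take expectations, and use $c_0=2/(a\epsilon_0^2)$. ∎

**Lemma A.4** *Condition on the data in $J_0$, and put $b=\hat m-m_0$. Then*
$$|E\tilde v-w^Tv|\le\|w\|_1\kappa_m^2,\qquad \Big|\operatorname{sd}(\tilde v)-\Big(2\sum w_i^2V_i^2\Big)^{1/2}\Big|\le5K\|w\|\sqrt{\kappa_m}+3K\|w\|_1\kappa_m,$$
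$$|E\tilde q-b^2|\le2|b|\kappa_m+\kappa_m^2,\qquad \operatorname{sd}(\tilde q)\le3K\kappa_m+2|b|\sqrt{K\kappa_m}.$$

*Proof.* Put $\xi_i=y_i-m_i$ and $\delta_{ik}=m_i-\tilde m_{ik}$. The families $(\xi_i)_{i\in J_3}$, $(\delta_{i1})$ and $(\delta_{i2})$ are independent of one another. Also
$$|E\delta_{ik}|\le\kappa_m,\qquad \operatorname{Var}\delta_{ik}\le2K\kappa_m,\qquad E\delta_{ik}^2\le3K\kappa_m.$$
We have
$$\tilde v=\sum w_i(\xi_i^2-D_i)+\sum w_i\xi_i(\delta_{i1}+\delta_{i2})+\sum w_i\delta_{i1}\delta_{i2},$$
$$\tilde q=b^2+b(\delta_{01}+\delta_{02})+\delta_{01}\delta_{02}.$$
The first sum has mean $w^Tv$ and variance $2\sum w_i^2V_i^2$. The second has mean zero and variance at most $24K^2\|w\|^2\kappa_m$. Each product $\delta_{i1}\delta_{i2}$ has absolute mean at most $\kappa_m^2$ and $L_2$ norm at most $3K\kappa_m$. The triangle inequality completes the proof. ∎

### A.2 Proof of Theorems 3.1 and 3.2

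Condition on the data in $J_0$. Put
$$\tau^2=\hat\gamma^2D_0+(1-\hat\gamma)^2(v_0+2b^2),\qquad \Delta_0=(1-\hat\gamma)^2b^2,\qquad \bar T=ET.$$
Lemma A.4, $|w^Tv-v_0|\le\kappa_v$ and $8|b|\kappa_m\le b^2+16\kappa_m^2$ give
$$\tau^2+\Delta_0\le\bar T\le\tau^2+3\Delta_0+2B. \tag{15}$$
Since $V_i\le2K$, the same lemma gives
$$\operatorname{sd}(\tilde v+4\tilde q)\le8K\sqrt{\kappa_v}+3K\omega\kappa_m+8|b|\sqrt{K\kappa_m}\le\frac{A+b^2}{\sqrt{2c_0}}.$$
Hence
$$c_0\operatorname{Var}T\le A^2+\Delta_0^2. \tag{16}$$

Given $y_1,\dots,y_n$, the error $\hat\theta-\theta_0$ is normal with mean $(1-\hat\gamma)b$ and variance $\hat\gamma^2D_0+(1-\hat\gamma)^2v_0$. If $\tau=0$, the error is zero. Otherwise Lemma A.2 bounds the conditional noncoverage probability by $\bar\Psi(z^2S/\tau^2)$. By (15) and (16), Lemma A.3 applies. This proves Theorem 3.1.

For any $t>0$, the inequality $\sqrt y\le(t+y/t)/2$ gives
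$$S\le T+\frac{(T-t)^2+4A^2}{4t}.$$
Take $t=\bar T$, and note that $\bar T\ge\max(\sigma^2,\Delta_0)$. Then (16) gives $ES\le\bar T+\Delta_0+2A^2/\sigma^2$ when $\sigma>0$. Also $S\le T_++A$, which gives $ES\le\bar T+\Delta_0+2A$.

By (15),
$$\bar T+\Delta_0\le\sigma^2+(\hat\gamma-\gamma)^2V_0+6\Delta_0+2B.$$
Unconditionally,
$$R=E\{(\hat\gamma-\gamma)^2V_0+\Delta_0\}. \tag{17}$$
Averaging over $J_0$ and using Jensen's inequality proves (7). If $v_0\ge1/K$, then $\sigma^2\ge1/(2K)$, and (8) follows. ∎

### A.3 Proof of Theorem 3.3

We bound $\mathcal E(\mathcal C)$ below by each of the three terms in turn. Let $P$ be the law at the interior point, and let $E$ denote expectation under $P$. Here $\sigma$, $1-\gamma$ and all $V_i$ are bounded above and away from zero. Put $I=[-z,z]$.

**The centre.** Let $\mathcal C'=(\mathcal C-\theta^*)/\sigma$ and $\ell_0=|\mathcal C'\triangle I|$. Then
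$$\frac{\varphi(z)}{\sigma}\mathcal E(\mathcal C)=E\int_{\mathcal C'\triangle I}|\varphi(t)-\varphi(z)|\,dt+P(\theta_0\in\mathcal C)-(1-a)\ge c\,E\min(1,\ell_0^2).$$
The inequality uses honesty and $\varphi'(z)\ne0$. Suppose $0<|\mathcal C|<\infty$. The point $\check t=(\check\theta-\theta^*)/\sigma$ divides $\mathcal C'$ into equal halves, so it divides $I$ into parts whose lengths differ by at most $\ell_0$. Thus $2\min(|\check t|,z)\le\ell_0$. In the remaining cases $\ell_0\ge2z$. This gives the first term of (9).

**A general inequality.** Let $Q$ be a mixture of laws in $\Omega$. Let $\ell$ be its likelihood ratio to $P$ on the data, and $q$ its conditional density of $\theta_0$ given the data. For every $\lambda>0$, honesty gives
$$1-a\le E\int_{\mathcal C}\ell q\,d\theta\le\lambda E|\mathcal C|+E\int(\ell q-\lambda)_+\,d\theta. \tag{18}$$

**Perturbations.** For $\mathcal F=\mathcal M$ or $\mathcal V$, put $\kappa=\min\{1,\kappa(\mathcal F)\}$, and assume $\kappa>0$. Lemma A.1 gives $f'\in\mathcal F$ with $f_0'\ge\kappa/2$ and $\sum_{i\ge1}f_i'^2\le4f_0'$. For $0<\delta\le1/2$, the vector $f=\delta\kappa f'/(2f_0')$ satisfies
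$$2f\in\mathcal F,\qquad f_0=\delta\kappa/2,\qquad \sum_{i=0}^nf_i^2\le3\delta^2\kappa. \tag{19}$$

**The variance class.** Let $Q$ be the law at $(m,v+f)$, which lies in $\Omega$ for small $\delta$. Then $q$ is a normal density with standard deviation
$$\sigma_1=\sigma+\frac{(1-\gamma)^2f_0}{2\sigma}+O(f_0^2).$$
Take $\lambda=\varphi(z)/\sigma_1$, and define $\Lambda(\ell)=\int\{\ell\varphi(t)-\varphi(z)\}_+\,dt$. Since $\Lambda(1)=1-a-2z\varphi(z)$, (18) becomes
$$E|\mathcal C|\ge\sigma_1\Big[2z-\frac{E\Lambda(\ell)-\Lambda(1)}{\varphi(z)}\Big]. \tag{20}$$
The function $\Lambda$ is Lipschitz, and smooth near $1$. As $E\ell=1$, it follows that $E\Lambda(\ell)-\Lambda(1)\le C\chi^2$, where
$$\chi^2=E(\ell-1)^2=\prod_{i=0}^n(1-f_i^2/V_i^2)^{-1/2}-1\le C\delta^2\kappa.$$
Hence $\mathcal E(\mathcal C)\ge c\delta\kappa-C\delta^2\kappa$. A small fixed $\delta$ gives the second term.

**The mean class.** Let $Q$ be the equal mixture of the laws at $(m+f,v)$ and $(m-f,v)$. Put
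$$\eta=\frac{(1-\gamma)f_0}{\sigma},\qquad \nu^2=\sum_{i=0}^n\frac{f_i^2}{V_i},\qquad Z=\frac1\nu\sum_{i=0}^n\frac{f_i(y_i-m_i)}{V_i},\qquad \epsilon=\eta^2+\nu^2.$$
Under $P$, $Z$ is standard normal. By (19), $\epsilon\le C\delta^2\kappa$, and we take $\delta$ so small that $\epsilon\le1$. In the variable $t=(\theta-\theta^*)/\sigma$,
$$\ell q\,d\theta=\varphi(t)\{1+X(t)\}\,dt,\qquad 1+X(t)=e^{-\epsilon/2}\cosh(\eta t+\nu Z).$$
Take $\lambda=\varphi(z)/\sigma$. The last integral in (18) is at most
$$\int_I\{\varphi(1+X)-\varphi(z)\}\,dt+\int\big\{\varphi|X|-|\varphi-\varphi(z)|\big\}_+\,dt. \tag{21}$$
The first term of (21) has expectation
$$P\{|N(\eta,1)|\le z\}-2z\varphi(z)\le1-a-2z\varphi(z)-c\eta^2.$$

For the second term, $|X(t)|\le Ye^{2|t|}$ with $Y=C\epsilon e^{2|Z|}$. The function $e^{2|t|}\varphi(t)$ is bounded and integrable. If $Y$ is below a small constant, the integrand is at most $CY$ and vanishes outside a set of measure $CY$. Otherwise the integral is at most $CY\le C'Y^2$. The expectation of this term is therefore at most $C\epsilon^2$.

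Now (18) gives
$$\mathcal E(\mathcal C)\ge c\eta^2-C\epsilon^2\ge c\delta^2\kappa^2-C\delta^4\kappa^2.$$
A small fixed $\delta$ gives the third term. ∎

### A.4 Proof of Theorem 3.5

**Weights.** Take a cube of side $h$ in $[0,1]^d$ that contains the point of estimation, with $nh^d\ge C(\log n)^2$. Fit a polynomial of degree $\lceil s\rceil-1$ by least squares to the areas of one group in this cube.

A polynomial of that degree exceeds half its maximum modulus on a subcube of side $ch$. By (A3), its sum of squares over those areas is at least $cnh^d$ times its squared maximum. The weights of the fit therefore satisfy $\|w\|^2\le C/(nh^d)$, and by the Cauchy–Schwarz inequality $\|w\|_1\le C$. They reproduce polynomials, so their bias over $\mathcal H(s,L)$ is at most $CLh^s$. With $h=(nL)^{-1/(s+d)}$, the criterion in (3) is at most $CL^{d/(s+d)}n^{-s/(s+d)}$.

**Leverages.** Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$. For small $\delta$, the function $f=\delta h^s\psi\{(x-x_0)/h\}$ lies in $\mathcal H(s,L)$. Lemma A.1 and (A3) bound the leverage below by $\delta h^s-C\delta^2nh^{2s+d}$. With $h=n^{-1/(s+d)}$, this is at least $cn^{-s/(s+d)}$.

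For the class of constants the leverage is $1/n$, and equal weights on $J_3$ attain this order. The design is thus balanced, and Corollary 3.4 gives (a).

**Part (b).** Compute the variance estimator in (5) from the three parts of $J_0$, and let $\hat v$ be its positive part. Lemma A.4 gives $E(\hat v-v_0)^2\le C\rho_n$. With $\hat\gamma=\hat v/(\hat v+D_0)$, (17) gives $R\le Eb^2+C\rho_n$. Now apply (8).

**Part (c).** For the upper bound, use (b) with a local polynomial $\hat m$ of degree $\lceil\alpha'\rceil-1$ and bandwidth $h=n^{-1/(2\alpha'+d)}$. In the linear case use a global linear fit, for which $Eb^2\le C/n\le C\rho_n$.

The lower bound $\rho_n$ follows from (a). For the other term, take $v\equiv1$ and compare $m=0$ with $m=f=\delta h^{\alpha'}\psi\{(x-x_0)/h\}$. For small $\delta$ both points lie in $\Omega'$, and the total variation distance between their data laws is at most $1/2$. Their values of $\theta^*$ differ by $(1-\gamma)f_0$ for all data. So the first term of (9) is at least $cf_0^2\asymp n^{-2\alpha'/(2\alpha'+d)}$ at one of the two points. ∎

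### A.5 Proof of Theorem 4.1

Under (A5), $\rho_n\sim n^{-\beta/(\beta+d)}\asymp\mathcal E^*$. Write $h=h(\gamma)$ and $a_1=z(1-\gamma)^2/\sigma$. For $k(u)=(1-|u|^\beta)_+$,
$$\int k=\frac{c_d\beta}{\beta+d},\qquad \int k^2=\frac{2\beta}{2\beta+d}\int k,\qquad \int|u|^\beta k=\frac{d}{2\beta+d}\int k. \tag{22}$$
We use the fact that all $L_p$ norms of a quadratic polynomial in Gaussian variables are comparable, with constants depending only on $p$ (Janson, 1997, Theorem 5.10).

**Lower bound.** Apply (20) with $f=L_2(h^\beta-|x-x_0|^\beta)_+$. For large $n$, $(m,v+f)\in\Omega$. We have $\Lambda''(1)=2\varphi(z)/z$, so
$$E\Lambda(\ell)-\Lambda(1)\le\frac{\varphi(z)}z\chi^2+CE|\ell-1|^3,\qquad \chi^2\sim\frac{nL_2^2h^{2\beta+d}}{2V_0^2}\int k^2.$$
The quadratic polynomial $\log\ell$ has mean and variance $O(\rho_n)$, and $E\ell^6=O(1)$. Since $|\ell-1|\le(1+\ell)|\log\ell|$, it follows that $E|\ell-1|^3=O(\rho_n^{3/2})$.

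By (12) and (22), $\sigma\chi^2/z\sim\beta a_1L_2h^\beta/(2\beta+d)$. Hence
$$\mathcal E(\mathcal C)\ge a_1L_2h^\beta-\sigma\chi^2/z+o(\rho_n)=\mathcal E^*+o(\rho_n).$$

**Preliminary estimates.** Apply the weight bounds of Section A.4 to the sublattices, together with Lemma A.4. Since $2\alpha>\beta$, there is an $\epsilon>0$ such that, uniformly over $\Omega$,
$$Eb^2+E(\hat v-v_0)^2+\kappa_m^2=O(n^{-\epsilon}\rho_n).$$
Let $G$ be the event that $b^2$ and $|\hat v-v_0|$ are both at most $(\log n)^{-2}$. Then $P(G^c)=O(n^{-\epsilon/2}\rho_n)$.

Condition on the data in $J_0$, which fixes $w$. Both $B_w$ and $\|w\|^2$ are of order $\rho_n$, and $V_i=V_0+O(\rho_n)$ whenever $w_i\ne0$. Lemma A.4 gives
$$|E\tilde v-v_0|\le B_w+\kappa_m^2,\qquad \operatorname{Var}\tilde v=2V_0^2\|w\|^2\{1+O(n^{-\epsilon/2})\}. \tag{23}$$
Also $E|\tilde v-E\tilde v|^3=O(\rho_n^{3/2})$.

**Coverage.** Let $\tau$ be as in Section A.2, and put $X=S/\tau^2-1$. By Lemma A.2 and Taylor's theorem, the conditional noncoverage probability is at most
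$$E\bar\Psi\{z^2(1+X)\}\le a-z\varphi(z)\Big\{EX-\frac{z^2+1}{4}EX^2\Big\}+CE|X|^3.$$
On $G$ we have $\tau\asymp1$ and $(1-\hat\gamma)^2V_0^2/\tau^2=D/\hat\gamma+O\{(\log n)^{-2}\}$. So (13) and (23) give
$$\tau^2EX\ge\frac{z^2+1}{2\hat\gamma}(1-\hat\gamma)^2D\|w\|^2+\frac{\rho_n}{\log n}-\kappa_m^2-2b^2,$$
$$\tau^2EX^2\le\frac2{\hat\gamma}(1-\hat\gamma)^2D\|w\|^2+\frac{C\rho_n}{(\log n)^2}+Cb^2,$$
and $E|X|^3\le C(\rho_n^{3/2}+b^2)$. The terms in $\|w\|^2$ cancel. After averaging over $J_0$, the noncoverage probability is at most
$$a-\frac{c\rho_n}{\log n}+O\Big\{\frac{\rho_n}{(\log n)^2}\Big\}+O(Eb^2)+P(G^c).$$
This is below $a$ for large $n$, uniformly over $\Omega$.

**Length.** For constant $v$, we have $E\tilde v=v_0+O(\kappa_m^2)$. The conditional expected length is bounded, so $G^c$ contributes $o(\rho_n)$. On $G$, apply
$$\sqrt{(1+x)_+}=1+x/2-x^2/8+O(|x|^3)$$
to $x=S/\sigma^2-1$. Use $\hat\gamma^2D+(1-\hat\gamma)^2v_0=\sigma^2+(\hat\gamma-\gamma)^2V_0$ and (23). The excess length is
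$$a_1E\Big[1_G\Big\{B_w+\frac{z^2D}{2\gamma}\|w\|^2\Big\}\Big]+o(\rho_n).$$
The group $J_3$ omits a vanishing fraction of the window. So Riemann sums, (12) and (22) give, uniformly on $G$,
$$B_w\sim\frac{d}{2\beta+d}L_2h^\beta,\qquad \frac{z^2D}{2\gamma}\|w\|^2\sim\frac{\beta}{2\beta+d}L_2h^\beta.$$
The excess length is therefore $\mathcal E^*+o(\rho_n)$. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86:655–683.

Armstrong, T. B., Kolesár, M., and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica*, 90:2567–2602.

Burris, K. and Hoff, P. D. (2020). Exact adaptive confidence intervals for small areas. *Journal of Survey Statistics and Methodology*, 8:206–230.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *The Annals of Statistics*, 34:202–228.

Chatterjee, S., Lahiri, P., and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. *The Annals of Statistics*, 36:1221–1245.

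Chen, J. (2024). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *The Annals of Statistics*, 51:1510–1533.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: An application of James–Stein procedures to census data. *Journal of the American Statistical Association*, 74:269–277.

Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. *Journal of the Royal Statistical Society, Series B*, 68:221–238.

Ignatiadis, N. and Wager, S. (2019). Covariate-powered empirical Bayes estimation. *Advances in Neural Information Processing Systems*, 32.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

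Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *The Annals of Statistics*, 23:824–835.

Low, M. G. (1997). On nonparametric confidence intervals. *The Annals of Statistics*, 25:2547–2554.

Mukhopadhyay, P. K. and Maiti, T. (2006). Local polynomial regression for small area estimation. *Proceedings of the Survey Research Methods Section*, American Statistical Association.

Müller, U. K. and Watson, M. W. (2016). Measuring uncertainty about long-run predictions. *Review of Economic Studies*, 83:1711–1740.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.

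Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *The Annals of Statistics*, 34:229–253.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *The Annals of Statistics*, 6:1122–1137.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. *The Annals of Statistics*, 42:1233–1261.
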